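# Separated Gaussian Mixtures Cannot Be Learned in Few Rounds: A Tight Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method of moments, compressive sketches and locally private protocols all see their data only through approximate averages. In their simplest form they fix every average in advance. More powerful versions work in rounds, choosing each batch of averages after seeing the previous one.

We determine how much each round is worth for a basic unsupervised task: learning a mixture of $k$ spherical Gaussians whose means are at distance at least $\Delta\ge\ln^4k$ from each other. For every $r\ge2$, the statistical query complexity of the task with $r$ rounds is
$$k^{\Theta\left((\log k/\log\Delta)^{1/(r-1)}\right)}.$$
At polylogarithmic separation, polynomial complexity therefore takes $\Theta(\log\log k)$ rounds. With one round the complexity in dimension $d\le k$ is $2^{\Omega(\sqrt d/\Delta)}$. The lower bounds nest a moment matching construction of Dagan and Feldman inside itself, once per round. The results carry over to protocols with local privacy or limited communication.

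## 1 Introduction

We consider a learner that accesses an unknown distribution through *statistical queries* (SQ) [Kea98]. It names bounded functions and receives their expectations up to a small error. This describes a server that collects aggregates from many users, and it is closely tied to local differential privacy [KLNRS11]. Queries that do not depend on one another can be answered together. A query that depends on an earlier answer requires contacting the users again, so the number of *rounds* is a resource of its own.

How many rounds does it take to learn a mixture of Gaussians? We ask this for the most benign version of the problem, in which all components have identity covariance, no weight is small, and the means are so far apart that the components barely overlap.

Algorithms for this problem have become more adaptive as they have handled smaller separations. Dasgupta [Das99] needed separation about $\sqrt d$. At that scale, up to logarithmic factors, one batch of polynomially many random Fourier moments suffices, as shown by Gribonval, Blanchard, Keriven and Traonmilin [GBKT21]. Their bound on the number of moments becomes exponential at smaller separations. Vempala and Wang [VW04] reached separation about $k^{1/4}$ by finding the span of the means and then clustering inside it. Polylogarithmic separation was first handled in quasi-polynomial time [HL18, KSS18, DKS18]. Liu and Li [LL22] achieved polynomial time with a long sequence of projections, each estimated from the data using the one before.

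This history leaves open whether the adaptivity is needed. One batch of well-chosen statistics, or a constant number of batches, might do equally well. We know of no earlier superpolynomial lower bound for these mixtures, even for one round.

### 1.1 Our Results

For $d\le k$, let $\mathcal M_d(k,\Delta)$ be the class of mixtures $D=\sum_i w_iN(\mu_i,I_d)$ with
$$w_i\ge 1/k,\qquad \|\mu_i\|\le k,\qquad \|\mu_i-\mu_j\|\ge\Delta\quad(i\ne j).$$
Such a mixture has at most $k$ components. An algorithm *learns* the class if, with probability at least $2/3$, it outputs a distribution within total variation distance $1/5$ of $D$. It has *cost* $Q$ if it makes at most $Q$ queries of tolerance $1/Q$. Throughout, $k$ exceeds a large absolute constant and $\ln^4k\le\Delta\le k$.

**Theorem 1.** *Let $r\ge2$ and $\Lambda=(\ln k/\ln\Delta)^{1/(r-1)}$. The least cost of an $r$-round SQ algorithm that learns $\mathcal M_k(k,\Delta)$ is $k^{\Theta(\Lambda)}$, where the implied constants are absolute. The algorithm in the upper bound also recovers every mean and weight to accuracy $k^{-7}$.*

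At polylogarithmic separation, two rounds cost $k^{\Theta(\log k/\log\log k)}$ and three rounds cost $k^{\Theta(\sqrt{\log k/\log\log k})}$. For polynomial cost, $\Theta(\log\log k)$ rounds are necessary and sufficient. The lower bound allows any output distribution and uses no outliers, so it also applies to improper and agnostic density estimation. The upper bound concerns queries and tolerance. We do not claim that the computation between rounds is efficient.

A single round is much weaker than two.

**Theorem 2.** *Let $d\le k$ be even and $K=\lfloor\sqrt d/(2\Delta)\rfloor\ge1$. Every one-round SQ algorithm that learns $\mathcal M_d(k,\Delta)$ has cost at least $2^{K/2}/3$.*

Hence the separation $\sqrt d$ required by the sketches of [GBKT21] is necessary, up to logarithmic factors, for every polynomial-size sketch of bounded averages that tolerates inverse polynomial error.

**Proof technique:** Dagan and Feldman [DF20] showed that large-margin classifiers are hard to learn in one round. Their key idea is that a heavy atom can be moved across the origin without changing the low moments, if a widely spread component absorbs the change. A random symmetry then hides all the other moments from queries that are fixed in advance.

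We apply this idea to the mixing measure, with the atom serving as one of the means. We construct a multivariate absorbing component that consists of well-separated atoms and depends only on the moments it has to absorb. The second property lets us nest the construction so that each round removes only one layer. The limit of $k$ atoms then determines the exponent in Theorem 1.

The algorithm keeps a subspace of polynomial dimension that nearly contains the degree-$s$ tensor powers of the means. In one round it uses this subspace to locate each sample's mean to within roughly $k^{O(1/s)}$. At that radius it can afford to multiply $s$ by $\Theta(\Lambda)$.

**Private and communication constrained settings:** Both theorems translate into bounds on the number of users when each user sends one private message or a few bits. See Section 6.

**Future work:** We do not know whether Theorem 1 can be matched in running time. It also remains to extend its upper bound to separation $O(\sqrt{\log k})$, the statistical threshold [RV17], and to density estimation with no separation at all.

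### 1.2 Related Work

Adaptive and non-adaptive SQ learning were first separated in [KLNRS11], and [DF20] gave an exponential separation for large-margin classification. Under local privacy, $k$-means can be approximated in one round [CGKM21]. That objective does not require distinguishing clusters much closer than their radius $\sqrt d$. Low moments do suffice for mixtures with well-conditioned, linearly independent means [HK13].

SQ lower bounds for mixtures with unrestricted adaptivity [DKS17] rely on non-spherical components. By Theorem 1, no superpolynomial bound of that kind holds for our class. Our analysis of a hidden subspace follows the approach of [DKS17, DKRS23]. Equally spaced directions in a hidden plane, which we use for Theorem 2, appear in [DKKZ20].

On the algorithmic side, representing high tensor powers by recursively built low-dimensional subspaces is due to [LL22]. Diakonikolas and Kane [DK20] showed that such a subspace yields a small cover of the possible means. We prove a version that tolerates much larger error. We also use three standard devices: splitting a Gaussian observation into two independent ones [LDWR23], random ball carving [CKR05], and sketching with random signs [CCF02].

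## 2 Preliminaries

### 2.1 Models of Computation

A *query* is a measurable function $h:\mathbb R^d\to[-1,1]$. We write $D(h)=\mathbb E_{x\sim D}h(x)$. An oracle of tolerance $\tau$ returns any number within $\tau$ of $D(h)$. In an *$r$-round* algorithm, the queries of round $t\le r$ depend only on the algorithm's coins and the answers from earlier rounds. The algorithm must succeed against every valid oracle. A query may use auxiliary randomness, since this can be averaged out.

**Fact 1.** *Let $D,D'\in\mathcal M_d(k,\Delta)$. Suppose that means of $D$ with total weight at least $1/2$ are at distance at least $\Delta$ from all means of $D'$. Then $d_{TV}(D,D')>2/5$.*

Indeed, let $S$ be the set of points closer to one of these means than to every mean of $D'$. Gaussian tail bounds give $D(S)\ge\frac12(1-ke^{-\Delta^2/8})$ and $D'(S)\le ke^{-\Delta^2/8}$.

### 2.2 Gaussian Polynomials

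Tensors carry the Euclidean norm, and $\langle\cdot,\cdot\rangle$ is extended bilinearly to complex vectors. Let $G,G'$ be independent standard Gaussian vectors and $\zeta=(G+\mathrm iG')/\sqrt2$. We use the following standard facts. See [Jan97] for the first three and [LT91] for the last.

* **Hermite expansion.** If $|h|\le1$, then $\mathbb E\,h(G+z)=\sum_{j\ge0}\langle A_j,z^{\otimes j}\rangle/\sqrt{j!}$ for tensors $A_j$ with $\sum_j\|A_j\|^2\le1$.
* **Complex moments.** For a real tensor $u$ of order $s\ge1$, the polynomial $p_u=\langle u,\zeta^{\otimes s}\rangle$ has mean zero and $\mathbb E|p_u|^2\le s!\,\|u\|^2$.
* **Hypercontractivity.** A polynomial $f$ of degree $s$ in Gaussian variables satisfies $\|f\|_{L_q}\le q^{s/2}\|f\|_{L_2}$ for $q\ge2$.
* **Sudakov's inequality.** If real vectors $v_1,\dots,v_N$ have pairwise distances at least $1/2$, then $\mathbb E\max_i\mathrm{Re}\langle\zeta,v_i\rangle\ge c_1\sqrt{\ln N}$, for an absolute constant $c_1\in(0,1)$.

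## 3 Proof of the Lower Bound in Theorem 1

Both of our lower bounds come from the following object.

**Definition 1.** An *$(r,\gamma)$-chain* is a random mixture $D\in\mathcal M_d(k,\Delta)$, determined by a uniform bit $b$ and variables $V_1,\dots,V_r$, all independent, with two properties.

1. For every value of $V_1,\dots,V_r$, the mixtures for $b=0$ and $b=1$ are at total variation distance more than $2/5$.
2. Let $D_t=\mathbb E[D\mid V_1,\dots,V_t]$. For every $t\le r$, every value of $V_1,\dots,V_{t-1}$ and every query $h$, we have $\mathbb E|D(h)-D_t(h)|\le\gamma$. The expectation is over the remaining variables.

**Theorem 3.** *Let $r\ge2$ and $B=(\ln k/(65\ln\Delta))^{1/(r-1)}$. If $B\ge40$, there is an $(r,2k^{-B/320})$-chain in $\mathcal M_k(k,\Delta)$.*

### 3.1 Outline

Start with an atom at $\pm\Delta$ on a line. Surround it with further atoms, weighted so that the low moments do not depend on the sign, and embed the line at random in a larger space. The low moments now depend only on the embedding. Cancel this dependence with another layer of atoms, embed again, and repeat.

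Let $m_i$ be the dimension after step $i$. Matching moments up to order $K$ before that embedding leaves an effect of $m_i^{-\Omega(K)}$ on a fixed query. It uses $m_{i-1}^{O(K)}$ atoms. If $m_i\approx m_{i-1}^B$, then $k$ atoms reduce the effect to $k^{-\Omega(B)}$. We need $m_1\ge\mathrm{poly}(\Delta)$ and $m_r\le k$, which gives $B^{r-1}\approx\log k/\log\Delta$.

### 3.2 Proof of Theorem 3

We state three lemmas and prove them in the following subsections. The first turns a chain into a lower bound.

**Lemma 1.** *If $\mathcal M_d(k,\Delta)$ contains an $(r,\gamma)$-chain, every $r$-round algorithm that learns it has cost at least $(6\gamma)^{-1/2}$.*

The second provides the absorbing component.

**Lemma 2.** *Let $m,K\ge1$ be integers, $R>0$ and $\eta\in(0,1]$. To every measure $\nu$ of mass at most $1$ on the ball of radius $R$ in $\mathbb R^m$, one can assign a probability measure $\xi$ with the following properties.*

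1. *The moments of $\nu+\eta\xi$ of orders $1,\dots,K$ do not depend on $\nu$.*
2. *The measure $\xi$ depends on $\nu$ only through its moments of orders $1,\dots,K$.*
3. *The measure $\xi$ is supported on $T\mathbb Z^m\setminus\{0\}$ for some $T\ge16R$, within the ball of radius $64K^5m^3R/\eta$.*
4. *Each atom of $\xi$ has weight at least $1/(2J)$, where $J=2K(2mK)^{\min(m,2K)}$.*

The third says that a random embedding hides the higher moments.

**Lemma 3.** *Let $h$ be a query on $\mathbb R^m$ and $\phi(z)=\mathbb E\,h(G+z)$. Let $\phi_{>K}$ be the sum of the terms of degree greater than $K$ in the expansion of $\phi$. If $m\ge256$ and $z$ is uniform on a centered sphere of radius $R$ with $4R^8\le m$, then $\mathbb E|\phi_{>K}(z)|\le m^{-K/8}$.*

**Parameters.** Set $\eta=1/(2r)$, $m_0=1$ and $R_0=\Delta$. For $1\le i\le r$, set
$$x_i=k^{B^{i-r}},\quad m_i=\lceil x_i\rceil,\quad K_i=\lfloor B^{r-i+1}/20\rfloor,\quad R_i=64K_i^5m_{i-1}^3R_{i-1}/\eta .$$
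Then $x_1=\Delta^{65}$, $m_r=k$ and $K_1\ge\dots\ge K_r\ge2$. Since $40^{r-1}\le B^{r-1}\le\ln k$, we have $K_i\le\ln^2k\le\Delta$ and $2r\le\Delta$. Hence $R_i\le\Delta^7m_{i-1}^3R_{i-1}$. We claim that
$$4R_i^8\le m_i\qquad(1\le i\le r).\tag{1}$$
For $i=1$ this follows from $R_1\le\Delta^8$. For $i\ge2$, both $\Delta^7$ and, by induction, $R_{i-1}$ are at most $m_{i-1}^{1/8}$. Therefore $4R_i^8\le4m_{i-1}^{26}\le x_{i-1}^{27}\le x_i$.

**The construction.** Let $U_i:\mathbb R^{m_{i-1}}\to\mathbb R^{m_i}$ be independent, uniformly random linear isometries. Let $\nu_0$ be an atom of weight $1/2$ at $(-1)^b\Delta$. For $i=1,\dots,r$, apply Lemma 2 to $\nu_{i-1}$ with parameters $(m_{i-1},K_i,R_{i-1},\eta)$. Call the result $\xi_i$, and put
$$\bar\nu_i=\nu_{i-1}+\eta\xi_i,\qquad \nu_i=U_i\bar\nu_i,$$
where $U\nu$ denotes the image of $\nu$ under $U$. The measure $\nu_i$ is supported on the ball of radius $R_i$, and $\nu_r$ has mass $1$. Define
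$$D=\nu_r*N(0,I_k),\qquad V_t=U_{r+1-t}.$$

**The mixture lies in the class.** The means have norm at most $R_r\le k$. By item 3 of Lemma 2, the atoms of $\xi_i$ are at distance at least $15R_{i-1}\ge\Delta$ from each other and from those of $\nu_{i-1}$.

For the weights we bound the number $J$ in item 4. At step $1$ it is $4K_1^2\le k^{1/5}$. At step $i\ge2$ it is at most
$$(8\Delta x_{i-1})^{2K_i}\le x_{i-1}^{4K_i}\le k^{1/5}.$$
So every weight is at least $\eta/(2k^{1/5})\ge1/k$.

**Property 1.** Fix the isometries. The mean of weight $1/2$ has norm $\Delta$ and changes sign with $b$. For both values of $b$, all other means have norm at least $16\Delta$. Fact 1 applies.

**Property 2.** The mass of $\bar\nu_j$ and its moments up to order $K_j$ are deterministic. The corresponding moments of $\nu_j$ thus depend only on $U_j$. Since $K_{j+1}\le K_j$, item 2 of Lemma 2 shows that *$\xi_{j+1}$ is a function of $U_j$ alone*.

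Let $i=r+1-t$. Fix $U_r,\dots,U_{i+1}$ and a query $h$, and write
$$\nu_r=U_r\cdots U_i\,\bar\nu_i+\eta\sum_{j>i}U_r\cdots U_j\,\xi_j .$$
The sum over $j>i$ is now a function of $U_i$. The first term contributes $\int\phi(U_iy)\,d\bar\nu_i(y)$ to $D(h)$, where
$$\phi(z)=\mathbb E\,h(G+U_r\cdots U_{i+1}z).$$
Averaging over the part of $G$ orthogonal to the range of $U_r\cdots U_{i+1}$ puts $\phi$ in the form of Lemma 3, in dimension $m_i$. The terms of $\phi$ of degree at most $K_i$ integrate to a function of $U_i$. Consequently
$$D(h)=(\text{a function of }U_i)+Y,\qquad Y=\int\phi_{>K_i}(U_iy)\,d\bar\nu_i(y).$$

The measure $\bar\nu_i$ is independent of $U_i$, and for fixed $y$ the point $U_iy$ is uniform on the sphere of radius $\|y\|\le R_i$. By Lemma 3 and (1), $\mathbb E|Y|\le m_i^{-K_i/8}$. Finally, $K_i\ge B^{r-i+1}/40$, so
$$\mathbb E|D(h)-D_t(h)|\le2\,\mathbb E|Y|\le2k^{-B/320}.$$
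This proves Theorem 3. ∎

**The lower bound in Theorem 1.** We have $B\ge\Lambda/65$. If $B\ge40$, Theorem 3 and Lemma 1 give cost $k^{\Omega(\Lambda)}$.

Otherwise $\Lambda=O(1)$, and a bound of $k^{\Omega(1)}$ suffices. The $2^k$ Gaussians with means in $\{\pm5\}^k$ lie in the class and have pairwise total variation distance above $2/5$. An oracle that rounds toward zero to multiples of $1/Q$ produces at most $(3Q)^Q$ answer sequences. For fixed coins, each sequence leads to success on at most one of these Gaussians. Hence $(3Q)^Q\ge\frac23\cdot2^k$, and $Q\ge\sqrt k$. ∎

### 3.3 Proof of Lemma 1

Consider an algorithm of cost $Q$ and fix its coins. In the *ideal execution*, each query $h$ of round $t$ is answered by $D_t(h)$. The queries of round $t$ are then functions of $V_1,\dots,V_{t-1}$, and the output is independent of $b$. By property 1, the ideal execution succeeds with probability at most $1/2$.

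By property 2 and Markov's inequality, each ideal answer is off by more than $1/Q$ with conditional probability at most $Q\gamma$. Let the real oracle return the ideal answer when it is valid, and $D(h)$ otherwise. The two executions differ with probability at most $Q^2\gamma$. Averaging over the coins gives $2/3\le1/2+Q^2\gamma$. ∎

### 3.4 Proof of Lemma 2

The measure $\xi$ will be a reweighting of the law of $TtZ$, where $t$ is a random integer and $Z$ is an independent random integer vector. The scalar $t$ separates moments of different orders. The vector $Z$ separates moments of the same order.

**Step 1: separating the orders.** Let $t$ be uniform on $\{\pm1,\dots,\pm K\}$. The Lagrange polynomial of the node $t$ is
$$L_t(x)=L_t(0)\prod_{u\ne t}(1-x/u),\qquad |L_t(0)|=\frac{K!^2}{(K-t)!\,(K+t)!}\le1,$$
where $u$ ranges over the other nodes. Let $g_j(t)$ be $2K$ times the coefficient of $x^j$ in $L_t$. Then $|g_j|\le(2K)^{j+1}$. Interpolating the polynomial $x^i$ gives
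$$\mathbb E[g_j(t)\,t^i]=\mathbf 1\{i=j\}\qquad(0\le i,j\le K).\tag{2}$$

**Step 2: separating monomials of one order.** Choose a prime $p$ with $\max(m,K)<p\le2mK$. Evaluate a uniformly random polynomial of degree less than $\min(m,2K)$ over $\mathbb F_p$ at $m$ distinct points, and represent the values in $\{1,\dots,p\}$. This gives $Z\in\{1,\dots,p\}^m$, any $\min(m,2K)$ of whose coordinates are independent and uniform.

Put $e_0=1$ and, for $1\le n\le K$,
$$e_n(z)=\frac p{n!}(-1)^{n-z+1}\binom n{z-1}.$$
Then $|e_n|\le p$. The expectation $\mathbb E[e_n(Z_1)Z_1^i]$ is the $n$-th finite difference of $z^i$ at $z=1$, divided by $n!$. It is $0$ for $i<n$ and $1$ for $i=n$.

For a multi-index $\alpha$, let $e_\alpha(Z)=\prod_le_{\alpha_l}(Z_l)$. If $|\alpha|=|\beta|$ and $\alpha\ne\beta$, some coordinate has $\beta_l<\alpha_l$. By the limited independence of $Z$,
$$\mathbb E[e_\alpha(Z)Z^\beta]=\mathbf 1\{\alpha=\beta\}\qquad(|\alpha|=|\beta|\le K).\tag{3}$$

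**Step 3: the weights.** Let $T=16K^2p\sqrt m\,R/\eta$ and $M_\alpha=\int y^\alpha d\nu$. Define
$$f(t,Z)=1-\frac1\eta\sum_{1\le|\alpha|\le K}T^{-|\alpha|}M_\alpha\,g_{|\alpha|}(t)\,e_\alpha(Z).$$
Since $\sum_{|\alpha|=j}|M_\alpha|\le\int\|y\|_1^j\,d\nu\le(\sqrt mR)^j$,
$$|f-1|\le\frac{2K}\eta\sum_{j\ge1}\Big(\frac{\eta}{8K}\Big)^j\le\frac12 .$$
Also $\mathbb Ef=1$ by (2). Let $\xi$ be the law of $TtZ$ when $(t,Z)$ is reweighted by $f$. By (2) and (3), for $1\le|\beta|\le K$,
$$\int y^\beta d\xi=\mathbb E(TtZ)^\beta-M_\beta/\eta .$$
This is item 1, and item 2 is clear from the formula for $f$. Item 3 holds because $tZ$ is a nonzero integer vector of norm at most $Kp\sqrt m$. Item 4 holds because $f\ge1/2$ and $(t,Z)$ is uniform on at most $J$ outcomes. ∎

### 3.5 Proof of Lemma 3

Let $u,u'$ be independent uniform unit vectors in $\mathbb R^m$. Then
$$\|\mathbb E\,u^{\otimes2j}\|^2=\mathbb E\langle u,u'\rangle^{2j}=\frac{1\cdot3\cdots(2j-1)}{m(m+2)\cdots(m+2j-2)}\le j!\,(2/m)^j .$$
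Since $\|A_j\|\le1$,
$$\mathbb E\langle A_j,u^{\otimes j}\rangle^2=\langle A_j\otimes A_j,\mathbb E\,u^{\otimes2j}\rangle\le\sqrt{j!}\,(2/m)^{j/2}.$$
The degree-$j$ term of $\phi(Ru)$ therefore has expected absolute value at most $(R(2/m)^{1/4})^j\le m^{-j/8}$. Sum over $j>K$, using $m^{-1/8}\le1/2$. ∎

## 4 Proof of the Upper Bound in Theorem 1

### 4.1 Outline

Write $\ell=\ln k$. Let $E_s=(\mathbb R^{1+d})^{\otimes s}$ and $\psi_s(y)=(1,y)^{\otimes s}$. Suppose we know a subspace $W\subseteq E_s$ of polynomial dimension that nearly contains every $\psi_s(\mu_i)$. The possible means then have a net of size $\exp(k^{O(1/s)}\mathrm{poly}(\ell))$. This lets us sort the samples into cells, each with a center within $k^{O(1/s)}\mathrm{poly}(\ell)$ of the sample's mean.

Moments of degree $O(Cs)$ around these centers, restricted to tensor powers of $W$, cost only $k^{O(C)}$. They reveal a new subspace of polynomial dimension at degree $Cs$. Once $s$ reaches a constant multiple of $\ell/\ln\Delta$, each heavy cell essentially holds one component.

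Changing centers amplifies errors, so we measure the error at each mean around that mean. Let $S_z(a,y)=(a,y-az)$, and for $u\in E_s$ put $\|u\|_z=\|S_z^{\otimes s}u\|$. These are Euclidean norms, they are multiplicative under tensor products, and
$$\|\psi_s(y)\|_y=1,\qquad\|u\|_z\le(1+\|z-z'\|)^s\,\|u\|_{z'}.\tag{4}$$
Define
$$\mathrm{err}_W(y)=\min_{u\in W}\|u-\psi_s(y)\|_y,\qquad \mathrm{err}(W)=\max_i\mathrm{err}_W(\mu_i).$$

A cell boundary may cut through a component and distort its moments. To avoid this, we split each sample $x$ into $x'=x+g$ and $x''=x-g$, with auxiliary $g\sim N(0,I)$. Given the component $i$, these are independent with law $N(\mu_i,2I)$. We choose the cell using $x'$ and compute moments using $x''$.

### 4.2 The Algorithm

Again we state three lemmas and prove them afterwards. Let $\mathbb B$ be the centered ball of radius $k$ in $\mathbb R^d$.

**Lemma 4.** *There is an absolute constant $c_0\in(0,1)$ such that, if $W\subseteq E_s$ has dimension at most $n$, the set $X=\{y\in\mathbb B:\mathrm{err}_W(y)\le c_0^s\}$ has a $1$-net $\mathcal N\subseteq\mathbb B$ with $\ln|\mathcal N|=O(s\,n^{1/s}\ell)$.*

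**Lemma 5.** *Let $\mathcal N\subseteq\mathbb B$ be finite, with every mean within distance $1$ of $\mathcal N$. For $\delta\in(0,1/2]$, set*
$$M=\lceil\log_2|\mathcal N|\rceil+1,\qquad R=1+16M\sqrt{M+\ln(1/\delta)}.$$
*There are $M^2$ maps $\kappa:\mathbb R^d\to\mathcal N$, depending only on $\mathcal N$ and $\delta$, with the following properties.*

1. *For every component $i$ and every map, $\Pr[\|\kappa(x')-\mu_i\|>R\mid i]\le\delta$.*
2. *For every $i$, some map and some $c$ with $\|c-\mu_i\|\le R$ satisfy $\Pr[\kappa(x')=c\mid i]\ge1-\delta$.*
3. *For every map, if $\mathbb E\,h(x',x'')^2\le H^2$ and $0<\theta\le H$, one round of cost $\mathrm{poly}(M,H/\theta)$ estimates $\mathbb E[h\,\mathbf 1\{\kappa(x')=c\}]$ within $\theta$ for all $c\in\mathcal N$ at once.*

A *cell* is a pair $(\kappa,c)$, and its *mass* is $\Pr[\kappa(x')=c]$.

**Lemma 6.** *Let $A=222$. Let $C\ge2$ and $\sigma\ge1$ be integers with $C\sigma\le k$. Suppose that Lemma 5 has been applied with $\delta=(3k)^{-4C\sigma}$, that $M\le k^2$, and that*
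$$(1+R+2\sqrt{2C\sigma})^{2\sigma}\le k^A.\tag{5}$$
*Let $s\le\sigma$, and let $W\subseteq E_s$ satisfy $\dim W\le k^7$ and $\mathrm{err}(W)\le k^{-A}/C$. For any $\beta\in(0,1)$, one round of cost $\mathrm{poly}(k^C,1/\beta)$ produces $W'\subseteq E_{Cs}$ with $\dim W'\le k^7$ and*
$$\mathrm{err}(W')\le2C\,k^{As/\sigma}\,\mathrm{err}(W)+\beta .$$

Applying Lemma 6 with $s=\sigma$ in every round would lose a factor $k^A$ each time. We therefore recompute all the lower degrees in every round, using the best cells available. We also leave the top degree unchanged once every $C$ rounds. Set
$$s^*=\Big\lceil\frac{100\,\ell}{\ln\Delta}\Big\rceil,\quad C=\big\lceil2(s^*)^{1/(r-1)}\big\rceil,\quad\beta=k^{-(3A+3)C},\quad f(t)=t-\lfloor t/C\rfloor .$$
Note that $C=O(\Lambda)$, and that both $C$ and $s^*$ are $O(\ell/\ln\ell)$.

**Raising the degree.** After round $t\ge0$ we hold subspaces $W_{t,j}\subseteq E_{C^j}$ for $0\le j\le f(t)$. We always take $W_{t,0}=E_1$, which has error zero. As long as $\sigma:=C^{f(t)}<s^*$, round $t+1$ does the following.

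* Take a smallest $1$-net $\mathcal N\subseteq\mathbb B$ of the set $X$ defined by $W_{t,f(t)}$ in Lemma 4.
* Form the cells of Lemma 5 with $\delta=(3k)^{-4C\sigma}$.
* In parallel for all $j<f(t+1)$, apply Lemma 6 to $W_{t,j}$ to obtain $W_{t+1,j+1}$.

This stage ends within $r-1$ rounds, because
$$C^{f(r-1)}\ge C^{(1-1/C)(r-1)}\ge(C/2)^{r-1}\ge s^*.$$
Since $f(t)\ge t/2$, it also ends within $O(\log s^*)$ rounds. Its total cost is $k^{O(C)}$.

**The hypotheses of the lemmas hold.** We show by induction on $t$ that
$$\mathrm{err}(W_{t,j})\le k^{-(A+2)C}.\tag{6}$$
Assume (6) up to round $t$. The bound is below $k^{-A}/C$. It is also below $c_0^{s^*}$, since $s^*=o(\ell)$, so $X$ contains all the means.

A volume bound gives $M\le k^2$, and Lemma 4 gives $M=O(\ell^2k^{7/\sigma})$. As $\ln(1/\delta)=O(\ell^3)$,
$$1+R+2\sqrt{2C\sigma}\le\ell^4k^{11/\sigma}.$$
Because $\sigma\le25\ell/\ln\ell$, this implies (5). So Lemma 6 applies in round $t+1$.

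Every new subspace ends a sequence $W_{t_0,0},W_{t_0+1,1},W_{t_0+2,2},\dots$. Let $\varepsilon_j$ be the error of $W_{t_0+j,j}$. Then $\varepsilon_0=0$, and by Lemma 6,
$$\varepsilon_{j+1}+\beta\le2C\,k^{AC^{-\lambda_j}}(\varepsilon_j+\beta),\qquad\lambda_j=f(t_0+j)-j=t_0-\lfloor(t_0+j)/C\rfloor .$$
The $\lambda_j$ are nonnegative integers, and each value occurs at most $C$ times. Hence $\sum_jC^{-\lambda_j}\le2C$. Moreover $(2C)^j\le C^{2j}\le(Cs^*)^2\le k$. So $\varepsilon_j\le\beta k^{1+2AC}$, which proves (6).

**The last round.** We now hold a subspace of degree at least $s^*$. Apply the functional $(a,y)\mapsto a$ to the surplus tensor factors. It has norm one and is invariant under every $S_z$, so it reduces the degree to exactly $s^*$ without increasing the dimension or the error.

Apply Lemmas 4 and 5 with $\delta=k^{-10}$. Then $M=O(\ell^2\Delta^{0.07})$ and $R=O(\ell^3\Delta^{0.105})$. As $\ell^3\le\Delta^{0.75}$, we have $2R<\Delta$.

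For all cells, estimate the mass $p$ and each coordinate of $v=\mathbb E[x''\mathbf 1\{\kappa(x')=c\}]$ within $k^{-10}$. This costs $\mathrm{poly}(k)$. Keep the cells with $\hat p\ge1/(3k)$.

Components farther than $R$ from $c$ contribute total mass at most $\delta$ to a cell. So each kept cell has exactly one mean $\mu_i$ within $R$ of its center. It satisfies $p\le w_i+\delta$ and, by the conditional independence of $x'$ and $x''$, $\|v-p\mu_i\|\le2k\delta$. It follows that $\|\hat v/\hat p-\mu_i\|\le12k^{-8}$. By item 2 of Lemma 5, every component has a kept cell with $p\ge w_i-\delta$.

Group the kept cells whose estimates $\hat v/\hat p$ are within distance $1$ of each other, and take from each group the cell with the largest $\hat p$. This recovers all means and weights within $k^{-7}$. After normalizing the weights, the resulting mixture is within total variation distance $1/k$ of $D$. We have used at most $r$ rounds and cost $k^{O(\Lambda)}$. ∎

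### 4.3 Proof of Lemma 4

Let $y_1,\dots,y_N\in X$ lie within distance $\rho\ge1$ of a point $z$, with pairwise distances at least $\rho/2$. We show that $\ln N=O(sn^{1/s})$. The part of $X$ in any ball of radius $\rho\ge1$ is then covered by $\exp(O(sn^{1/s}))$ balls of radius $\rho/2$ centered in $X$. Halving the radius $\lceil\log_2k\rceil$ times proves the lemma.

Let $L(a,y)=(a,(y-az)/\rho)$ and $v_i=L(1,y_i)$. The $v_i$ have norm at most $\sqrt2$ and pairwise distances at least $1/2$. The map $LS_{y_i}^{-1}$ sends $(a,y)$ to $(a,\,y/\rho+a(y_i-z)/\rho)$, so its norm is at most $2$. Projecting orthogonally onto $L^{\otimes s}W$ therefore gives
$$v_i^{\otimes s}=u_i+e_i,\qquad u_i\in L^{\otimes s}W,\quad\|u_i\|\le2^{s/2},\quad\|e_i\|\le(2c_0)^s .$$

We compare the two sides of $\langle\zeta,v_i\rangle^s=p_{u_i}+p_{e_i}$. By the inequalities of Sudakov and Jensen,
$$\mathbb E\max_i|\langle\zeta,v_i\rangle|^s\ge c_1^s(\ln N)^{s/2}.$$
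Expanding $u_i$ in an orthonormal basis of $L^{\otimes s}W$ and using Cauchy–Schwarz,
$$\mathbb E\max_i|p_{u_i}|\le2^{s/2}\sqrt{s!\,n}\le(2s)^{s/2}\sqrt n .$$
We may assume that $q=(\ln N)/s\ge2$. Hypercontractivity gives
$$\mathbb E\max_i|p_{e_i}|\le N^{1/q}q^{s/2}\sqrt{s!}\,(2c_0)^s\le(2ec_0)^s(\ln N)^{s/2}.$$
With $c_0=c_1/(4e)$, these three bounds yield $\frac12c_1^s(\ln N)^{s/2}\le(2s)^{s/2}\sqrt n$. Hence $\ln N\le2s(4n)^{1/s}/c_1^2$. ∎

### 4.4 Proof of Lemma 5

**Step 1: rounding to the net.** Let $z(x')$ be the point of $\mathcal N$ nearest to $x'$, and fix $z_i\in\mathcal N$ within distance $1$ of $\mu_i$. Put $\rho=8\sqrt{M+\ln(1/\delta)}$.

A net point at distance $a>\rho$ from $z_i$ can be nearest only if $x'-\mu_i$ has component at least $a/2-1\ge a/4$ in the direction from $z_i$ to that point. This has probability at most $e^{-a^2/64}$. By a union bound,
$$\Pr[\|z(x')-z_i\|>\rho\mid i]\le\delta .$$

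**Step 2: merging nearby net points.** For an ordering $\pi$ of $\mathcal N$ and $0\le j<M$, let $\kappa_{\pi,j}(x')$ be the first point of $\mathcal N$, in the order $\pi$, within distance $(2j+1)\rho$ of $z(x')$. Since $R=1+2M\rho$, item 1 holds for all these maps.

Fix $z\in\mathcal N$, and let $N_j$ be the set of net points within $2j\rho$ of $z$. As $|\mathcal N|<2^M$, some $j<M$ has $|N_{j+1}|\le2|N_j|$. For a random $\pi$, the first point of $N_{j+1}$ lies in $N_j$ with probability at least $1/2$. When it does, $\kappa_{\pi,j}(x')$ equals that point whenever $\|z(x')-z\|\le\rho$.

With $M$ independent orderings, the probability that all of them fail for $z$ is at most $2^{-M}<1/|\mathcal N|$. So some choice of $M$ orderings works for every $z$. Taking $z=z_i$ proves item 2.

**Step 3: estimating all cells together.** Clip $h$ to $[-L,L]$ with $L=3H^2/\theta$. This changes each target by at most $\theta/3$. Let $\tau=\theta/(3L)$. A random choice gives vectors $\chi_c\in\{\pm1\}^J$ for $c\in\mathcal N$, with $J=O(M/\tau^2)$ and $|\langle\chi_c,\chi_{c'}\rangle|\le\tau J$ for $c\ne c'$.

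Query the $J$ coordinates of $(h/L)\chi_{\kappa(x')}$ with tolerance $\tau$, and call the vector of answers $a$. Then $L\langle\chi_c,a\rangle/J$ is within $2L\tau=2\theta/3$ of the clipped target for $c$. ∎

### 4.5 Proof of Lemma 6

**Step 1: unbiased estimates of tensor powers.** For a unit tensor $u\in E_j$, define the real polynomial
$$F_u(y)=\mathbb E_{G}\big\langle u,(1,y+\mathrm i\sqrt2\,G)^{\otimes j}\big\rangle .$$
If $y\sim N(a,2I)$, then $y+\mathrm i\sqrt2G$ has the law of $a+2\zeta$. Expand $((1,a)+2(0,\zeta))^{\otimes j}$. A term with $l\ge1$ factors of $\zeta$ contributes a variable of mean zero and $L_2$ norm at most $2^l\sqrt{l!}\,(1+\|a\|)^{j-l}$. With Jensen's inequality, this gives
$$\mathbb EF_u(y)=\langle u,\psi_j(a)\rangle,\qquad\|F_u(y)\|_{L_2}\le(1+\|a\|+2\sqrt j)^j.\tag{7}$$

**Step 2: the queries.** Fix a cell $(\kappa,c)$ and work with the inner product of $\|\cdot\|_c$. Let $P$ be the orthogonal projection onto $W$, so that $P^{\otimes C}$ projects onto $W^{\otimes C}$. Put
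$$p_i=w_i\Pr[\kappa(x')=c\mid i],\qquad u_i=(P\psi_s(\mu_i))^{\otimes C},\qquad\Sigma=\sum_ip_i\,u_i\otimes u_i .$$
We regard $\Sigma$ as a positive semidefinite operator on $W^{\otimes C}$. Its rank is at most $k$.

In an orthonormal basis, $\Sigma$ has at most $k^{14C}$ entries. Each has the form $\sum_ip_i\langle u,\psi_{2Cs}(\mu_i-c)\rangle$ for a known unit tensor $u=u(c)$. By (7) and the conditional independence of $x'$ and $x''$, the entry equals $\mathbb E[h\,\mathbf 1\{\kappa(x')=c\}]$, where
$$h(x',x'')=F_{u(\kappa(x'))}\big(x''-\kappa(x')\big).$$
The distance from $\kappa(x')$ to the sample's mean is always at most $2k$, and exceeds $R$ with probability at most $\delta$. By (5) and (7),
$$\mathbb Eh^2\le k^{2AC}+\delta(3k)^{4C\sigma}\le2k^{2AC}.$$

By item 3 of Lemma 5, one round of the stated cost gives two estimates for every cell. The first is its mass, within $1/(12k)$. The second is a symmetric $\hat\Sigma$ within $\theta=\beta^2/(4k^{1+AC})$ of $\Sigma$ in operator norm.

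Keep the cells of estimated mass at least $1/(3k)$. There are at most $4k$ of them for each map. For each kept cell, let $V$ be the span of the top $k$ eigenvectors of $\hat\Sigma$, or the whole space if its dimension is smaller. Let $W'$ be the sum of these spans. Its dimension is at most $4k^2M^2\le k^7$.

**Step 3: the error.** Fix $i$ and take the cell given by item 2 of Lemma 5. It has $p_i\ge1/(2k)$, so it is kept.

Since $\Sigma$ has rank at most $k$, the quadratic form of $\hat\Sigma$ is at most $\theta$ on unit vectors orthogonal to $V$. That of $\Sigma$ is therefore at most $2\theta$ on them. Hence $u_i$ is within $\sqrt{2\theta/p_i}\le2\sqrt{k\theta}$ of $V$ in $\|\cdot\|_c$. By (4) and (5), it is within $2\sqrt{k\theta}\,k^{AC/2}=\beta$ of $V$ in $\|\cdot\|_{\mu_i}$.

It remains to compare $u_i$ with $\psi_{Cs}(\mu_i)$. Using (4) twice, and then (5),
$$\|P\psi_s(\mu_i)-\psi_s(\mu_i)\|_{\mu_i}\le(1+R)^{2s}\,\mathrm{err}(W)\le k^{As/\sigma}\mathrm{err}(W)=:\varepsilon\le1/C .$$
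As $\|\psi_s(\mu_i)\|_{\mu_i}=1$, we get $\|u_i-\psi_{Cs}(\mu_i)\|_{\mu_i}\le(1+\varepsilon)^C-1\le2C\varepsilon$. Adding the two errors completes the proof. ∎

## 5 Lower Bound for a Single Round

Lemma 3 requires the means to have norm far below $\sqrt d$. To prove Theorem 2 we instead place all the means on one circle, so that the norm of a sample says nothing about its component.

Identify $\mathbb R^d$ with $\mathbb C^{d/2}$. Let $V_1=v$ have independent coordinates uniform on the unit circle, put $a=1/\sqrt8$, and define
$$D_{v,b}=\frac1K\sum_{j=1}^KN\big(a\,e^{\mathrm i\pi(2j+b)/K}\,v,\ I_d\big).$$
The $2K$ means for $b=0,1$ form a regular polygon of radius $\sqrt d/4$. Their pairwise distances are at least $\sqrt d/(2K)\ge\Delta$. So both mixtures lie in the class, and Fact 1 gives property 1 of a chain.

Fix a query $h$ and let $\phi(v)=\mathbb E\,h(G+av)$, with Fourier coefficients $\hat\phi(n)$ for $n\in\mathbb Z^{d/2}$. In $D_{v,0}(h)-D_{v,1}(h)$, the frequency $n$ cancels unless $\sum_ln_l$ is an odd multiple of $K$. By Parseval's identity,
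$$\mathbb E_v|D_{v,0}(h)-D_{v,1}(h)|^2\le4\sum_{\|n\|_1\ge K}|\hat\phi(n)|^2.\tag{8}$$

Write the coordinates of $G+a\mathbf 1$ as $y_l\omega_l$, with $y_l\ge0$ and $|\omega_l|=1$. Then $G+av$ has the law of $(y_l\omega_lv_l)_l$. Let $\hat h_y(n)$ be the Fourier coefficients of $h$ on the torus with radii $y$. We obtain
$$\hat\phi(n)=\mathbb E_y\Big[\hat h_y(n)\prod_l\varrho_{n_l}(y_l)\Big],\qquad\varrho_j(y_l)=\mathbb E[\omega_l^j\mid y_l].$$

Given $y_l$, the angle $\vartheta$ of $\omega_l$ has density proportional to $e^{ay_l\cos\vartheta}$. So $\varrho_j(y_l)=I_{|j|}(ay_l)/I_0(ay_l)$, where
$$I_j(x)=\sum_{m\ge0}\frac{(x/2)^{2m+j}}{m!\,(m+j)!}.$$
Comparing the series term by term gives $0\le\varrho_j(y_l)\le(ay_l/2)^{|j|}/|j|!$. Since $\mathbb E\,y_l^{2j}\le8^jj!$ for $j\ge0$, it follows that $\mathbb E\varrho_j^2\le4^{-|j|}$.

By Cauchy–Schwarz and the independence of the $y_l$,
$$|\hat\phi(n)|^2\le4^{-\|n\|_1}\,\mathbb E_y|\hat h_y(n)|^2 .$$
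As $\sum_n|\hat h_y(n)|^2\le1$, the right side of (8) is at most $4\cdot4^{-K}$. Here $D_1=(D_{v,0}+D_{v,1})/2$, so we have a $(1,2^{-K})$-chain. Lemma 1 now gives Theorem 2. ∎

## 6 Implications for Private and Communication Constrained Protocols

Suppose that each of $n$ users holds an independent sample from $D$ and speaks once. In each of $r$ rounds, the server assigns randomizers to a new group of users, based on the earlier messages.

Call a randomizer *$\Gamma$-bounded* if its output on input $x$ has density $q(\cdot\mid x)\le\Gamma$ with respect to a probability measure that does not depend on $x$. An $\epsilon$-locally private randomizer is $e^\epsilon$-bounded. A randomizer that outputs $L$ bits is $2^L$-bounded.

**Corollary 1.** *Let $r\ge2$ and $\Lambda\ge2600$. An $r$-round protocol with $\Gamma$-bounded randomizers that learns $\mathcal M_k(k,\Delta)$ needs $n\ge k^{\Omega(\Lambda)}/\Gamma$ users. For $\epsilon\le1$, some $r$-round $\epsilon$-locally private protocol learns the class with $k^{O(\Lambda)}/\epsilon^2$ users, each sending one bit. In the setting of Theorem 2, a one-round protocol needs $n\ge2^K/(6\Gamma)$ users.*

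*Proof.* Take an $(r,\gamma)$-chain. In the ideal execution, the users of round $t$ draw their samples from $D_t$. The transcript is then independent of $b$, so the protocol succeeds with probability at most $1/2$.

In this execution, the randomizers of round $t$ depend only on $V_1,\dots,V_{t-1}$ and independent randomness. Apply property 2 to the queries $x\mapsto q(y\mid x)/\Gamma$ and integrate over $y$. This shows that replacing $D_t$ by $D$ changes the law of one message by at most $\Gamma\gamma$ in expected total variation. Coupling the real and ideal executions message by message gives $2/3\le1/2+n\Gamma\gamma$. The lower bounds follow from Theorem 3 and Section 5.

For the upper bound, answer each query of an algorithm of cost $Q$ by randomized response with $O(Q^2\log Q/\epsilon^2)$ new users, as in [KLNRS11]. By Hoeffding's inequality, all answers are valid with probability at least $2/3$. ∎
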